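# RANDOMIZED PROXIMAL METHODS FOR A NON-CONVEX SET OF FIXED POINTS OF AN EXTREMAL MAPPING AND THEIR COMPLEXITY

Claude

*Autonomous unpublished manuscript*

The objective function is assumed to be convex in its first argument, to satisfy a mixed Lipschitz condition, and to grow relative to the nearest solution in a neighborhood of the solution set that contains the starting point. It is proved that a randomized proximal method finds a sharp equilibrium exactly after $O(\kappa^{4/3})$ evaluations on average, where $\kappa$ is the condition number. In unrestricted dimension this order is best possible, while deterministic methods need order $\kappa^2$. Corresponding estimates are obtained for strongly convex equilibria.

## 1. STATEMENT OF THE PROBLEM

The subject of this paper is the equilibrium problem

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\}.\tag{1.1}$$

Throughout, $\Omega$ is a closed convex subset of a Euclidean space, the function $\Phi:\Omega\times\Omega\to\mathbb R$ is convex and lower semicontinuous in its first argument, and

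$$|\Phi(w,v)-\Phi(w',v)-\Phi(w,v')+\Phi(w',v')|\le L|w-w'|\,|v-v'|.\tag{1.2}$$

The solution set $\Omega^*$ is assumed to be non-empty. It is closed, but need not be convex. Let $\pi(w)$ be a solution nearest to $w$, and put $d(w)=|w-\pi(w)|$. Our only further assumption is the growth condition introduced by Antipin [1]:

$$S(w):=\Phi(w,w)-\Phi(\pi(w),w)\ge\gamma\,d(w)^\sigma\qquad\text{for all }w\in\Omega\text{ with }d(w)<R.\tag{1.3}$$

The equilibrium is *sharp* if $\sigma=1$ and *strongly convex* if $\sigma=2$. We put

$$\kappa=\max\{2,\;LR^{2-\sigma}/\gamma\}.$$

The starting point $v^0\in\Omega$ satisfies $d(v^0)\le\theta R$ with $0<\theta<1$. The numbers $L,\gamma,R,\theta$ are known.

We use two units of cost. An *evaluation* supplies the function $\Phi(\cdot,v)$ for one chosen $v$. For a variational inequality, where $\Phi(w,v)=\langle F(v),w\rangle$, this means computing $F(v)$. A *proximal step* computes

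$$P_\alpha(x,v)=\operatorname{argmin}\{\tfrac12|w-x|^2+\alpha\Phi(w,v):w\in\Omega\}$$

and requires at most one new evaluation.

Antipin [1] studied the process

$$\bar u^k=P_\alpha(v^k,v^k),\qquad v^{k+1}=P_\alpha(v^k,\bar u^k).\tag{1.4}$$

His Theorem 1 asserts finite convergence under (1.3) with $\sigma=1$. His Theorem 2 gives a geometric rate for a unique solution, under a condition stronger than (1.3) with $\sigma=2$. The proof of the first theorem also uses the Minty inequality

$$\Phi(w,w)\ge\Phi(v^*,w)\qquad\text{for every }v^*\in\Omega^*.\tag{1.5}$$

This does not follow from (1.3), and we show in Section 2 that the assertion can fail without it.

Later analyses rely on (1.5) or on a monotonicity assumption [2–5]. For example, the bound $O(\kappa\ln(1/\varepsilon))$ of [3] for variational inequalities requires quadratic growth relative to one fixed solution. Condition (1.3) with $\sigma=2$ is known in optimization as the restricted secant inequality [6]. Under this condition alone, the best bound known to us is the $O(\kappa^2\ln(1/\varepsilon))$ of the gradient method. It is optimal when Lipschitz continuity of $F$ is replaced by the weaker condition $|F(w)|\le Ld(w)$; see [7].

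Our purpose is to remove (1.5), uniqueness and convexity of $\Omega^*$, and to find the resulting complexity. For a sharp equilibrium, the expected cost of an exact solution is bounded as follows, up to factors that depend only on $\theta$.

| Method | Evaluations | Proximal steps |
|---|---|---|
| Deterministic (cycle D) | $\kappa^2$ | $\kappa^2$ |
| Randomized (cycle A) | $\kappa^{4/3}$ | $\kappa^2$ |
| Randomized (cycle B) | $(\kappa\ln\kappa)^{3/2}$ | $(\kappa\ln\kappa)^{3/2}$ |
| Deterministic, $\Omega^*$ convex | $\kappa\ln\kappa$ | $\kappa\ln\kappa$ |

In unrestricted dimension, and for fixed $\theta\ge1/2$, the first row is optimal among deterministic methods, and $\kappa^{4/3}$ evaluations is optimal among all methods. Thus, for large $\kappa$, randomization beats every deterministic method in either unit of cost, although the data contain no noise.

For $\sigma=2$, the same bounds multiplied by $\ln(R/\varepsilon)$ give accuracy $\varepsilon\le R/2$. For the randomized methods this holds in mean square, on an event of probability at least $1-\theta$, which is the sure event if (1.3) is global. Here our lower bounds match at a fixed relative accuracy; we do not prove that the logarithm is necessary. Nor do we determine the optimal number of proximal steps for randomized methods.

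Several tools are borrowed. The removal of bias by a randomly chosen level of accuracy is taken from Rhee and Glynn [8]. Randomization is known to help in solving initial value problems [9], and hiding bumps between the points of evaluation goes back to Bakhvalov [10]. Lemma 1 is a discrete analog of the regularizing effect of Brézis [11]. The error estimate for cycle B follows the idea of [12].

## 2. EQUILIBRIUM PROBLEMS WITH A CURVE OF SOLUTIONS

### 1. *The construction*

Write points of $\Omega=\mathbb R\times\mathbb R^M$ as $x=(t,y)$, and let $0<\beta\le h\le1/10$. Given $b:\mathbb R\to\mathbb R^M$, put

$$Y(t)=\int_{-\infty}^te^{-\beta(t-s)}b(s)\,ds,\qquad\Gamma=\{(t,Y(t)):t\in\mathbb R\},\qquad z(x)=y-Y(t).$$

Then $Y'=b-\beta Y$. We make two choices of $b$ and of a diagonal matrix $\mu(t)$.

*First family.* Take $h=\beta$, $\mu=0$ and
$$b(t)=\tfrac12\min\{\beta,\operatorname{dist}(t,Z)\}\,a.$$
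Here $a$ is a unit vector, and the $\beta$-neighborhood of the set $Z\subset\mathbb R$ occupies at most half of every interval of length $1/\beta$. Then $Y(t)$ is a multiple of $a$, and $|Y(t)|\ge1/(4(e-1))>1/7$.

*Second family.* Take $h=M^{-1/4}$ and $\beta=h^3$, so that $Mh=1/\beta$. Given signs $\varepsilon_1,\dots,\varepsilon_M$, put
$$\Delta_j(t)=\operatorname{dist}(t,\,jh+\beta^{-1}\mathbb Z),\qquad b_j=\tfrac12\varepsilon_j(h/2-\Delta_j)_+,\qquad\mu_j=\min\{h,(3h-\Delta_j)_+\}.$$
At each $t$, at most six of the $\mu_j$ are non-zero. Each bump of $b_j$ has area $h^2/8$. Summing over the periods gives $Y_j=\varepsilon_j\omega_j$, where $\omega_j$ does not depend on the signs and $h^2/14\le\omega_j\le h^2/5$.

In both families $b$ is $\frac12$-Lipschitz, $|Y|\le\frac12$, $|Y'|\le h/2$, and $Y'$ is 1-Lipschitz. Let $[z]$ be the vector $z$ with each coordinate truncated to $[-2,2]$. Define

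$$f(x)=b(t)-\beta y-\mu(t)[z(x)],\qquad\chi(x)=\min\{1,40|z(x)|\},$$

$$F=-\chi\cdot(1,f)+(1-\chi)\cdot(0,z),$$

$$\Phi(w,v)=\langle F(v),w\rangle+\beta(1-\chi(v))|z(w)|+\tfrac\beta2(t_w-t_v)^2,\tag{2.1}$$

where $t_w$ and $t_v$ are the first coordinates of $w$ and $v$.

### 2. *Verification of the assumptions*

The function $|z(w)|+t_w^2/2$ is the supremum over $|q|\le1$ of the convex functions $\langle q,y-Y(t)\rangle+t^2/2$. Hence (2.1) is convex in $w$. The maps $z,\chi,f$ are Lipschitz, and $f$ is bounded where $\chi<1$, all with absolute constants. So $F$ is Lipschitz, and (1.2) holds with an absolute constant $L_0$.

Let $x=(t,y)$ be at a distance $d<1$ from $\Gamma$. Let $p=(s,Y(s))$ be any nearest point of $\Gamma$, and put $u=y-Y(s)$. Then $t-s=-\langle Y'(s),u\rangle$, whence

$$|t-s|\le h|u|/2,\qquad|z-u|\le h^2|u|/4,\qquad d\le|z|\le2d.$$

In particular $[z]=z$, and

$$\langle(1,f(x)),x-p\rangle=\langle b(t)-b(s),u\rangle-\beta|u|^2-\langle\mu(t)z,u\rangle.\tag{2.2}$$

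We claim that (2.2) is at most $-\beta|u|^2/2$. In the first family, the first term is at most $\beta|u|^2/4$ and the last is zero.

In the second family, let $U$ be the norm of the part of $u$ in those coordinates where $\mu_j(t)=h$. Between $s$ and $t$, all other coordinates of $b$ vanish. Therefore $|t-s|\le hU/4+\beta|u|/2$, and

$$\langle b(t)-b(s),u\rangle\le\frac{hU^2}8+\frac{\beta|u|^2}4,\qquad\langle\mu(t)z,u\rangle\ge hU^2-\frac{h^3|u|^2}4.$$

Since $h^3=\beta$, the claim follows.

Also $\langle z,u\rangle\ge|u|^2/2$. Thus $\langle F(x),x-p\rangle\ge\beta|u|^2/2$, and

$$\Phi(x,x)-\Phi(p,x)\ge\beta d^2/3+\beta(1-\chi)|z|\ge\beta d/480.\tag{2.3}$$

For the last inequality, use the second term if $\chi\le1/2$; otherwise $d>1/160$.

Points of $\Gamma$ are solutions, since for them $\Phi(\cdot,v)\ge0=\Phi(v,v)$. Points with $0<d<1$ are not solutions, by (2.3). Neither are points with $d\ge1$, where the derivative of $\Phi(\cdot,v)$ in $t$ at $v$ equals $-1$.

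Hence $\Omega^*=\Gamma$ and $d(0)\le1/2$. Condition (1.3) holds with $R=1$ and $\gamma=\beta/480$, for both $\sigma=1$ and $\sigma=2$. For $\sigma=2$, the same is true if only the first term of (2.1) is kept.

### 3. *Lower bounds*

A method may choose its points of evaluation and its output in any way, using the previous answers.

**Theorem 1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following properties. Let $\sigma\in\{1,2\}$, and let $L,\gamma,R$ be such that $\kappa\ge\kappa_0$. Consider the problems on the whole space which satisfy (1.2), (1.3) and $d(0)\le R/2$.*

*(a) In a suitable dimension $O(\kappa^2)$, every deterministic method with at most $c\kappa^2$ evaluations returns, on some such problem, a point with $d\ge R/80$.*

*(b) In a suitable dimension $O(\kappa^{4/3})$, every randomized method with at most $c\kappa^{4/3}$ evaluations returns, on some such problem, a point with $d\ge R/80$ with probability at least $3/4$.*

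*For $\sigma=2$, the function $\Phi$ can be taken linear in $w$.*

**Proof.** The function $LR^2L_0^{-1}\Phi(w/R,v/R)$ has the prescribed constants whenever $\beta\ge480L_0/\kappa$. So it is enough to work with (2.1). Note that $|z|\ge1/40$ implies $\chi=1$ and $d\ge1/80$.

(a) Take $\beta=480L_0/\kappa$, $N=\lfloor\beta^{-2}/4\rfloor$ and $M=N+2$. Run the method for $N$ evaluations, answering by (2.1) with $\chi=1$ and $f=-\beta y$. Let $Z$ consist of the first coordinates of the points evaluated. Choose $a$ orthogonal to the $y$-components of these points and of the output.

In the resulting problem of the first family, all these points have $|z|>1/7$, and $b=0$ on $Z$. The answers given were therefore the true ones, and the output has $d\ge1/80$.

(b) Take $M=\lfloor(\kappa/(480L_0))^{4/3}\rfloor$ and $N\le M/12$, and choose the signs independently and uniformly. Consider an auxiliary run in which every answer is formed with $\chi=1$. An answer at $(t,y)$ then depends only on the at most six signs for which $\mu_j(t)\ne0$; regard them as disclosed.

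Whenever the method selects a point, including its output, at least $M/2$ signs are undisclosed. Conditionally on the past, they are independent and uniform. For each of them, $|y_j-Y_j(t)|\ge h^2/14$ with probability at least $1/2$. By Hoeffding's inequality, except with probability $e^{-M/16}$, this happens for at least $M/8$ indices, and then

$$|z|^2\ge Mh^4/(8\cdot14^2)>1/40^2.$$

So, except with probability $Me^{-M/16}\le1/4$, all the selected points have $|z|>1/40$. In that event the auxiliary run coincides with the true run, and the output has $d\ge1/80$. Averaging over the signs gives one problem with the required property. □

By Markov's inequality, (b) also bounds from below the expected cost of any method which finds an exact solution almost surely.

### 4. *A counterexample for process* (1.4)

Fix any $\alpha>0$ and take $M=1$. Run (1.4) from the origin with the answers used in the proof of (a). The iterates stay on the line $y=0$. If $\alpha\beta\le1$, their first coordinates form two arithmetic progressions with difference at least $\alpha/2$. For small $\beta$, the union of these progressions is an admissible set $Z$.

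This gives a planar problem with a non-convex set of sharp equilibria, on which (1.4) never approaches $\Omega^*$. Since $L_0$ does not depend on $\beta$, the restriction $\alpha<(\sqrt2L_0)^{-1}$ of [1] does not prevent this.

## 3. RANDOMIZED PROXIMAL METHODS FOR CALCULATING A FIXED POINT

In the proofs below we divide $\Phi$ and $\gamma$ by $L$, so that $L=1$. The letter $C$ denotes absolute constants, $C_\theta$ denotes constants depending only on $\theta$, and $\Pi$ is the projection onto $\Omega$.

### 1. *The proximal step*

The optimality condition for $w=P_\alpha(x,v)$ is

$$\langle x-w,q-w\rangle\le\alpha[\Phi(q,v)-\Phi(w,v)]\qquad\forall q\in\Omega.\tag{3.1}$$

Adding two such inequalities and using (1.2), we find

$$|P_\alpha(x,v)-P_\alpha(x',v')|\le|x-x'|+\alpha|v-v'|.\tag{3.2}$$

Let $n\ge16$ be a power of two, and put $\tau=n^{-3}$ and $Tx=P_\tau(x,x)$. The map $T$ is $(1+\tau)$-Lipschitz, and its fixed points are exactly the solutions of (1.1). In particular, $\Omega^*$ is closed and $d(Tx)\le(1+\tau)d(x)$.

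**Lemma 1.** *For $x,y\in\Omega$ and $0\le m\le1/\tau$,*

$$|T^{m+1}x-T^mx|\le C\Big(\frac{|x-y|}{m+1}+|Ty-y|\Big).\tag{3.3}$$

**Proof.** Put $x_i=T^ix$, $\delta_i=|x_{i+1}-x_i|$, $y'=Ty$ and $D=|x-y|+(m+1)|y'-y|$. The Lipschitz property of $T$ gives $|x_i-y|\le6D$ and $|x_i-y'|\le7D$ for $i\le m+1$. This settles the case $m\le1$.

Let $m\ge2$. By (3.1), the function
$$H(w)=\tau[\Phi(w,y)-\Phi(y',y)]-\langle y-y',w-y'\rangle$$
is non-negative on $\Omega$, and $H(y')=0$. By (3.1) and (1.2), for $i\le m$ and $q\in\Omega$,

$$\langle x_i-x_{i+1},q-x_{i+1}\rangle\le H(q)-H(x_{i+1})+\frac{7D}m|q-x_{i+1}|.$$

Taking $q=y'$, we obtain
$$H(x_{i+1})\le\tfrac12\big(|x_i-y'|^2-|x_{i+1}-y'|^2\big)+49D^2/m,$$
and so $\sum_{i=1}^mH(x_i)\le CD^2$. Taking $q=x_i$, we obtain
$$\delta_i^2\le2[H(x_i)-H(x_{i+1})]+49D^2/m^2.$$
Multiplying by $i$ and summing gives $\sum_{i=1}^mi\delta_i^2\le CD^2$. Since $\delta_m\le3\delta_i$ for $i\le m$, inequality (3.3) follows. □

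### 2. *Three cycles*

Suppose that points $X_0,\dots,X_J$, $J\ge1$, satisfy $|X_\ell-X_J|\le\epsilon2^{-\ell}$, and that $X_\ell$ can be computed at a cost of at most $W2^\ell$. Following [8], draw $\ell\in\{1,\dots,J\}$ with probability $p_\ell$ proportional to $2^{-3\ell/2}$, and compute only

$$\hat X=X_0+(X_\ell-X_{\ell-1})/p_\ell.\tag{3.4}$$

Then

$$\mathsf E\hat X=X_J,\qquad\mathsf E|\hat X-X_J|^2\le\sum_\ell9\epsilon^24^{-\ell}/p_\ell\le C\epsilon^2,\tag{3.5}$$

and the expected cost is at most $CW$. All draws below are independent.

A *cycle* takes a point $v\in\Omega$ to a point $v^+\in\Omega$. We use three types.

*Cycle D.* Put $v^+=T^{n^3}v$.

*Cycle A.* This consists of $n$ consecutive blocks, the $k$th of length $m_k=n2^{\lfloor\log_2k\rfloor}$. A block of length $m=2^J$ acts on the current point $x$ as follows. For $0\le\ell\le J$, put $s=m2^{-\ell}$ and define

$$u_0=x,\qquad u_{i+1}=P_\tau(u_i,\,u_{s\lfloor i/s\rfloor}),\qquad X_\ell=u_m.$$

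The point $X_\ell$ needs only $2^\ell$ evaluations, and $X_J=T^mx$. The block returns $\Pi\hat X$, with $\hat X$ given by (3.4).

*Cycle B.* Let $K_0$ be the least power of two not less than $(n^3\ln n)^{1/2}$. Put $K=2^\ell K_0$ for $0\le\ell\le J$, where $2^JK_0=n^3/2$. Starting from $v$, apply $T$ exactly $2K$ times. Then, for each $s=2,4,\dots,n^3/(2K)$ in turn, make $K$ steps $u\mapsto P_{s\tau}(u,u)$. Call the result $X_\ell$, so that $X_J=T^{n^3}v$. Put $v^+=\Pi\hat X$.

Each cycle can be written as

$$y_0=v,\qquad x_i=\Pi(y_i+\xi_i),\qquad y_{i+1}=Tx_i,\qquad v^+=x_I,\tag{3.6}$$

where $1/4\le I\tau\le1$. Here $\xi_i=\hat X-X_J$ at the indices where (3.4) is used, and $\xi_i=0$ otherwise. In particular, $\xi_0=0$, and each $\xi_i$ has zero mean given the preceding ones. The representation (3.6) serves only for the analysis.

Put $\bar v_i=T^iv$ and $d_0=d(v)$. We have
$$\mathsf E|x_i-\bar v_i|^2\le\mathsf E|y_i-\bar v_i|^2+\mathsf E|\xi_i|^2,\qquad|y_{i+1}-\bar v_{i+1}|\le(1+\tau)|x_i-\bar v_i|.$$
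Consequently,

$$\max\{\mathsf E|x_i-\bar v_i|^2,\ \mathsf E|y_i-\bar v_i|^2\}\le9\sum_{j\le i}\mathsf E|\xi_j|^2.\tag{3.7}$$

Lemma 1 with $y=\pi(v)$ gives

$$|\bar v_{i+1}-\bar v_i|\le Cd_0/(i+1),\qquad i\le1/\tau.\tag{3.8}$$

**Lemma 2.** *In each cycle, $\sum_i\mathsf E|\xi_i|^2\le C\tau d_0^2$. Cycle A uses at most $Cn$ evaluations on average and at most $3n^3$ proximal steps. Cycle B uses at most $C(n\ln n)^{3/2}$ proximal steps on average.*

**Proof.** For cycle D there is nothing to prove.

*Cycle A.* Consider a block starting at $x$. Put $\Lambda=\sum_{i<m}|T^{i+1}x-T^ix|$ and $A_i=\max_{j\le i}|u_j-T^jx|$. By (3.2),

$$A_{i+1}\le(1+\tau)A_i+\tau|T^ix-T^{s\lfloor i/s\rfloor}x|.$$

The last norms sum to at most $s\Lambda$, so $|X_\ell-X_J|\le3m\tau\Lambda2^{-\ell}$. By (3.5), the block has variance at most $C(m\tau\Lambda)^2$. It uses $C$ evaluations on average and at most $3m$ proximal steps, which gives the stated costs.

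By Lemma 1, for any $y\in\Omega$,
$$\Lambda\le C\big(|x-y|\ln n+m|Ty-y|\big).$$
Let $V_k$ be the sum of $\mathsf E|\xi_i|^2$ over the first $k$ blocks. For $k=1$, take $y=\pi(v)$. This gives $V_1\le Cn^{-4}d_0^2\ln^2n\le C\tau d_0^2$.

For $k\ge2$, the block starts at the index $i=m_1+\dots+m_{k-1}\ge nk^2/8$. Take $y=\bar v_i$. By (3.7), (3.8) and $m_k\le kn$,

$$V_k-V_{k-1}\le C\frac{k^2}{n^4}\Big(V_{k-1}\ln^2n+\frac{d_0^2}{k^2}\Big)\le\frac CnV_{k-1}+\frac{Cd_0^2}{n^4}.$$

Hence $V_n\le C\tau d_0^2$.

*Cycle B.* We compare one long step $w=P_{s\tau}(u,u)$ with $s$ consecutive steps $g_0,\dots,g_s$ of the trajectory $\bar v_i$. Put

$$\delta_i=|Tg_i-g_i|,\qquad\eta=3s\tau\delta_0,\qquad Q=\delta_0-\delta_s+5\eta,\qquad\phi=\tau\Phi(\cdot,g_0),$$

and let $a=|u-g_0|$, $a_+=|w-g_s|$. Since $s\tau\le1$, for $i\le s$ we have $\delta_i\le3\delta_0$ and $\delta_s-2\eta\le\delta_i\le\delta_0+\eta$. In particular, $Q\ge4\eta$.

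By (3.1) and (1.2), for $i<s$ and $q\in\Omega$,

$$\langle g_i-g_{i+1},q-g_{i+1}\rangle\le\phi(q)-\phi(g_{i+1})+\eta|q-g_{i+1}|.$$

The choice $q=g_i$ gives $\phi(g_{i+1})-\phi(g_i)\le\delta_i(\eta-\delta_i)$. The choice $q=w$ then gives

$$\langle g_i-g_{i+1},w-g_s\rangle\le\phi(w)-\phi(g_s)+\eta a_++\sum_{j=i+1}^{s-1}\delta_j(\delta_i-\delta_j+2\eta).$$

The last sum is at most $3s\delta_0Q$. We sum over $i<s$ and add the inequality for the long step,

$$\langle u-w,g_s-w\rangle\le s[\phi(g_s)-\phi(w)]+s\tau aa_+.$$

The values of $\phi$ cancel, leaving $a_+^2\le[(1+s\tau)a+s\eta]a_++3s^2\delta_0Q$. By Young's inequality and $Q\ge4\eta$,

$$a_+^2\le(1+7s\tau)a^2+8s^2\delta_0Q.\tag{3.9}$$

The $K$ steps of size $s\tau$ correspond to the indices from $sK$ to $2sK$. By (3.8), all the $\delta_i$ there are at most $Cd_0/(sK)$. The differences $\delta_0-\delta_s$ telescope and $sK\tau\le1$, so the numbers $Q$ also sum to at most $Cd_0/(sK)$. Each value of $s$ therefore contributes at most $Cd_0^2/K^2$ through the last term of (3.9).

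There are at most $3\log_2n$ values of $s$, and the product of all the factors $1+7s\tau$ is at most $e^7$. Thus

$$|X_\ell-X_J|\le Cd_0\sqrt{\ln n}/K\le Cd_0\sqrt\tau\,2^{-\ell}.$$

The point $X_\ell$ costs at most $C2^\ell K_0\ln n$ steps. It remains to apply (3.5). □

### 3. *Decrease of the distance in one cycle*

The perturbations $\xi_i$ have zero mean. Measured against a solution fixed before the perturbation, they therefore cost only their variance, whatever the shape of $\Omega^*$.

**Lemma 3.** *Let $0<\theta<1$ and $0<\beta\le1$. Suppose that $S(w)\ge\beta d(w)^2$ whenever $d(w)<r$, where $0<r\le\infty$. There is a constant $K_\theta$ such that, if $n^3\ge K_\theta/\beta$ and $d(v)\le\theta r$, then each of the three cycles satisfies*

$$\mathsf E\,d(v^+)^2\le(1-\beta/100)\,d(v)^2.$$

**Proof.** Put $p=\pi(v)$ and $G(w)=\Phi(w,p)-\Phi(p,p)\ge0$. We use (3.1) in the form

$$|Tx-q|^2\le|x-q|^2-|Tx-x|^2+2\tau[\Phi(q,x)-\Phi(Tx,x)].\tag{3.10}$$

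Taking $x=v$ and $q=p$, and using (1.2) and $|y_1-p|\le2d_0$, we obtain

$$d(y_1)^2+2\tau G(y_1)\le(1+4\tau)d_0^2.$$

For $i\ge1$, write $y=y_i$, $x=x_i$, $\xi=\xi_i$, $w=y_{i+1}$, $q=\pi(y)$ and $\rho=|y-p|$. Note that $|x-y|\le|\xi|$. Two applications of (1.2) give

$$\Phi(q,x)-\Phi(w,x)\le-S(y)+G(y)-G(w)+\rho|w-y|+|\xi|\,|w-q|.$$

Here $|w-y|\le|w-x|+|\xi|$ and $|w-q|\le2(\rho+|\xi|)$. Substitution in (3.10) yields

$$d(w)^2+2\tau G(w)\le|x-q|^2+2\tau G(y)-2\tau S(y)+4\tau^2\rho^2+7|\xi|^2.$$

Since $q\in\Omega$ is determined before $\xi$ is drawn,

$$\mathsf E|x-q|^2\le\mathsf E\,d(y)^2+\mathsf E|\xi|^2.\tag{3.11}$$

By Lemma 2 and (3.7), $\mathsf E|y_i-\bar v_i|^2\le C\tau d_0^2$. Also $|\bar v_i-p|\le3d_0$, and hence $\mathsf E\rho^2\le Cd_0^2$. Summing over $i$ and discarding $G\ge0$, we arrive at

$$\mathsf E\,d(y_k)^2\le(1+C\tau)d_0^2-2\tau\sum_{i=1}^{k-1}\mathsf E\,S(y_i),\qquad1\le k\le I.\tag{3.12}$$

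Inequality (3.12) also holds for the unperturbed trajectory $\bar v_k$. Take $K_\theta$ so large that $(1+C\tau)\theta^2\le\theta$. Induction on $k$ then gives $d(\bar v_k)\le\sqrt\theta\,r$.

If $d(y_i)\ge r$, it follows that $|y_i-\bar v_i|\ge(1-\sqrt\theta)d(y_i)$. Moreover, $S(w)\ge-d(w)^2$ for every $w$, by (1.2) and because $\pi(w)$ is a solution. Thus, in all cases,

$$S(y_i)\ge\beta d(y_i)^2-C_\theta|y_i-\bar v_i|^2.$$

Next, $d(\bar v_I)\le3d(\bar v_i)$ for $i\le I$, so $\mathsf E\,d(y_I)^2\le18\,\mathsf E\,d(y_i)^2+C\tau d_0^2$. We insert both bounds in (3.12) with $k=I$ and use $(I-1)\tau\ge1/8$:

$$(1+\beta/72)\,\mathsf E\,d(y_I)^2\le(1+C_\theta\tau)d_0^2.$$

By (3.11) with $i=I$, we have $\mathsf E\,d(v^+)^2\le(1-\beta/73+C_\theta\tau)d_0^2$. Enlarging $K_\theta$ completes the proof. □

## 4. CONVERGENCE TO SHARP EQUILIBRIUM

Let $\sigma=1$. Put $r_j=2^{-j}R$, $\beta_j=\min\{1,\gamma/(Lr_j)\}$ and $\lambda=(1-\theta)/8$. Let $j_*\ge1$ be the least index with $r_{j_*}\le\gamma/(8L)$. Fix one type of cycle.

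A *run* starts at $v^0$ and passes through the stages $j=0,\dots,j_*-1$. Stage $j$ consists of $\lceil100\beta_j^{-1}\ln(1/\lambda)\rceil$ cycles, with the least $n$ allowed by Lemma 3 for the parameters $\sqrt\theta$ and $\beta_j$. From the resulting point $v$, the run computes $w=P_{1/L}(v,v)$.

If $P_{1/L}(w,w)=w$, the process stops and returns the solution $w$. Otherwise a new run begins at $v^0$.

**Theorem 2.** *Suppose that problem (1.1) satisfies (1.2) and the sharp condition (1.3) with $\sigma=1$, and that $d(v^0)\le\theta R$, $0<\theta<1$. Then the process almost surely stops at an exact solution after finitely many steps. Its expected cost is at most:*

- *$C_\theta\kappa^{4/3}$ evaluations and $C_\theta\kappa^2$ proximal steps, with cycle A;*
- *$C_\theta(\kappa\ln\kappa)^{3/2}$ proximal steps, with cycle B;*
- *$C_\theta\kappa^2$ proximal steps, with cycle D, in which case the process is deterministic.*

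**Proof.** Condition (1.3) gives $S(w)\ge\beta_jd(w)^2$ for $d(w)<r_j$. Say that a run fails at stage $j<j_*$ if some cycle of that stage starts at a point with $d>\sqrt\theta\,r_j$. Say that it fails at stage $j_*$ if $d(v)>\sqrt\theta\,r_{j_*}$.

By Lemma 3, the squared distance, stopped at the first failure, is a non-negative supermartingale. Its expectation at the beginning of stage $j$, restricted to the event of no earlier failure, is at most $\lambda^j\theta^2R^2$. By the maximal inequality, the first failure occurs at stage $j$ with probability at most

$$\frac{\lambda^j\theta^2R^2}{\theta r_j^2}=\theta(4\lambda)^j.$$

These probabilities sum to at most $2\theta/(1+\theta)<1$.

Suppose that there is no failure. Then $d(v)<\min\{R/2,\gamma/8\}$. By (3.2), $d(w)\le2d(v)<R$ and $|w-v|\le3d(v)$. Inequality (3.1) with $q=\pi(w)$, together with (1.2) and (1.3), gives

$$\gamma d(w)\le S(w)\le2|w-v|\,d(w)\le\tfrac34\gamma d(w).$$

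Hence $d(w)=0$. The runs are independent, so their expected number is at most $(1+\theta)/(1-\theta)$. With cycle D the first run succeeds.

For $j<j_*$ we have $1/\beta_j\le8\cdot2^{-j}\kappa$. Stage $j$ has at most $C_\theta/\beta_j$ cycles, with $n\le C_\theta\beta_j^{-1/3}$. Applying Lemma 2 and summing the geometric series over $j$ gives the stated bounds for one run. Wald's identity gives them for the whole process. □

Together with Theorem 1, this shows that in unrestricted dimension, for fixed $\theta\ge1/2$, the number of evaluations needed for an exact solution has order $\kappa^{4/3}$ for randomized methods and $\kappa^2$ for deterministic ones.

## 5. CONVERGENCE TO STRONGLY CONVEX EQUILIBRIUM

Let $\sigma=2$. Fix one type of cycle, with the least $n$ allowed by Lemma 3 for the parameters $\sqrt\theta$ and $\beta=1/\kappa$. Let $v^k$ be the point reached after $k$ cycles.

**Theorem 3.** *Suppose that problem (1.1) satisfies (1.2) and (1.3) with $\sigma=2$, and that $d(v^0)\le\theta R$, $0<\theta<1$. There is an event $\mathcal A$ of probability at least $1-\theta$ on which $v^k$ converges almost surely to a solution, and*

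$$\mathsf E\big[d(v^k)^2\mathbf 1_{\mathcal A}\big]\le\Big(1-\frac1{100\kappa}\Big)^kd(v^0)^2.\tag{5.1}$$

*The expected cost of making the right-hand side at most $\varepsilon^2$, where $\varepsilon\le R/2$, is bounded by the quantities in Theorem 2 multiplied by $\ln(R/\varepsilon)$. If (1.3) holds on all of $\Omega$, then $\mathcal A$ can be taken to be the sure event, for every starting point.*

**Proof.** Let $\mathcal A_k$ be the event that $d(v^j)\le\sqrt\theta R$ for all $j\le k$, and put $\mathcal A=\bigcap_k\mathcal A_k$. Lemma 3 gives (5.1) with $\mathcal A_k$ in place of $\mathcal A$, and hence (5.1) itself. The maximal inequality for the stopped supermartingale $d(v^k)^2$ gives $\mathsf P(\mathcal A)\ge1-\theta$. If (1.3) is global, we apply Lemma 3 with $r=\infty$, and no stopping is needed.

In any cycle, $|\bar v_I-v|\le4d(v)$. By (3.7) and Lemma 2,
$$\mathsf E\big[|v^{k+1}-v^k|^2\mid v^k\big]\le Cd(v^k)^2.$$
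Therefore $\sum_k\mathsf E[|v^{k+1}-v^k|\mathbf 1_{\mathcal A_k}]<\infty$, and $v^k$ converges almost surely on $\mathcal A$. By (5.1), the limit belongs to $\Omega^*$.

Finally, $C\kappa\ln(R/\varepsilon)$ cycles suffice, and $n\le C_\theta\kappa^{1/3}$. The costs follow from Lemma 2. □

If $\Omega$ is the whole space and $\Phi$ is linear in $w$, consecutive steps with the same second argument merge into one. In that case cycle A also attains $C_\theta\kappa^{4/3}\ln(R/\varepsilon)$ proximal steps.

## 6. CONVERGENCE TO A CONVEX SET OF EQUILIBRIA

The lower bounds of Section 2 depend on the non-convexity of $\Omega^*$. When $\Omega^*$ is convex, it is enough to repeat the predictive step of (1.4), a device used for monotone problems in [13]. Condition (1.5) is still not needed. Put $\alpha=(1-\theta)/(2L)$ and $m=\lceil\log_2(12\kappa)\rceil$, and consider the process

$$u^0=v^k,\qquad u^{j+1}=P_\alpha(v^k,u^j),\qquad v^{k+1}=u^m.\tag{6.1}$$

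**Theorem 4.** *Suppose that problem (1.1) satisfies (1.2) and (1.3), that $\Omega^*$ is convex, and that $d(v^0)\le\theta R$, $0<\theta<1$. If $\sigma=1$, process (6.1) reaches a solution after at most $C_\theta\kappa\ln\kappa$ proximal steps. If $\sigma=2$, then*
$$d(v^{k+1})\le\Big(1-\frac{1-\theta}{8\kappa}\Big)d(v^k).$$

**Proof.** Put $v=v^k$ and $w=v^{k+1}$, and assume inductively that $d(v)\le\theta R$. By (3.2),

$$d(w)\le\frac{d(v)}{1-\alpha}<R,\qquad|w-u^{m-1}|\le2^{1-m}\cdot3d(v)\le\frac{d(v)}{2\kappa}.$$

Suppose that $d(w)>0$. The function $d$ is now convex, and its gradient at $w$ is $(w-\pi(w))/d(w)$. By (3.1), (1.2) and (1.3),

$$d(v)\ge d(w)+\frac{\langle v-w,w-\pi(w)\rangle}{d(w)}\ge d(w)+\alpha\Big(\gamma d(w)^{\sigma-1}-\frac{d(v)}{2\kappa}\Big).$$

If $\sigma=1$, then $d(v)/\kappa\le\gamma$, so $d(w)\le d(v)-\alpha\gamma/2$. There can be at most $2\kappa/\alpha$ such iterations, each of $m$ steps.

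If $\sigma=2$, then $\gamma\ge1/\kappa$, so $d(w)\le(1-\alpha/(4\kappa))d(v)$. In both cases the induction hypothesis is preserved. □
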